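# Necessary and Sufficient Conditions on Archimedean T-norms for High-order Fuzzy Approximation on Uniform Grids

Claude

*Autonomous unpublished manuscript*

**Key Words**—Approximation order; fuzzy systems; number of rules; Strang–Fix conditions; T-norms.

**Abstract**—Ying showed that a fuzzy system with $r$ inputs approximates a polynomial to accuracy $\varepsilon$ with $O(\varepsilon^{-r})$ rules, whatever T-norm is used for AND. We study when this exponent can be lowered. Our systems have uniform grids of spacing $1/n$ and singleton outputs, and each rule is weighted separately by its firing strength to a power $\alpha>0$. The input fuzzy sets are continuous, convex and normal, with bounded support. Their shapes and overlap are arbitrary but do not change with $n$.

For a continuous Archimedean T-norm with additive generator $g$, the answer depends on $G=(g^{-1})^\alpha$. If the T-norm is strict and $G$ is an exponential polynomial, then for every $k$ a suitable shape approximates $C^k$ functions with $O(\varepsilon^{-r/k})$ rules. Otherwise the best error has exact order $1/n$, even for the function $x_1$, in each of two settings:

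- for all shapes and all $r\ge3$, provided $G$ is analytic and, if it reaches zero, does so like a power;
- with no smoothness assumption, provided the inputs share a symmetric shape and $r$ is large enough in terms of that shape and the T-norm.

The same lower bound holds for Zadeh's minimum for all shapes and all $r\ge2$. With three or more inputs, the product is therefore the only continuous member of the seven standard families of T-norms that can improve Ying's exponent in these systems.

## 1. Introduction

Ying (1994) proved that fuzzy systems with almost arbitrary components are function approximators, and gave formulas for a sufficient number of rules. The formulas correspond to an error of order $1/n$ on a grid of spacing $1/n$, and they are the same for every T-norm. He asked how the fuzzy sets and the fuzzy logic should be selected, and called for systems that need fewer rules.

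Better orders are known for the product. Zeng and Singh (1996a) obtained second-order accuracy with product inference, and found weaker approximation properties for the minimum (Zeng and Singh, 1996a, b). Products of B-splines, used as fuzzy sets by Zhang and Knoll (1999) among others, give every order. Such comparisons leave open whether another T-norm would do equally well with fuzzy sets designed for it.

For a given kernel on a lattice, the approximation order is decided by the conditions of Strang and Fix (1973); see also de Boor *et al.* (1994). Wu (1997) showed that compactly supported radial kernels in several variables fail these conditions. This is the closest impossibility result that we know. A fuzzy system has more freedom: its kernel contains an arbitrary membership function for each input, and the defuzzifier divides the kernel by the sum of its translates.

Three questions arise. (1) Can well-chosen membership functions, overlap or defuzzification exponent make the minimum, or another usual T-norm, better than first order? (2) Is the product the only T-norm that permits high order? (3) What property of the T-norm is responsible?

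We answer them for uniform grids with fixed shapes and separately weighted rules. The answer to (1) is no for the minimum when $r\ge2$, and for the other standard continuous T-norms different from the product when $r\ge3$. The answer to (2) is also no. For Archimedean T-norms, the property in (3) is that the T-norm is strict and $(g^{-1})^\alpha$ is an exponential polynomial. This property makes every order attainable. Without it no order above one is attainable, for $r\ge3$ under a regularity assumption on $g$, and for a common symmetric shape and large $r$ under none.

Section 2 defines the systems. Section 3 proves the conditions, which are collected in Theorem 3.7. Section 4 gives two examples, and Section 5 concludes.

## 2. Components of the fuzzy systems

The input is $x\in[-1,1]^r$. A *shape* is a continuous function $\mu:\mathbb R\to[0,1]$ with bounded support and $\mu(0)=1$, which is nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$. Input $i$ has the fuzzy sets $\mu_i(nx_i-j)$, $j\in\mathbb Z$, where $\mu_i$ is a shape independent of $n$. Any finite overlap is allowed.

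There is one rule for each $p\in\mathbb Z^r$, with a freely chosen singleton output $c_p\in\mathbb R$. For a T-norm $T$ and an exponent $\alpha>0$, put

$$\varphi(u)=T(\mu_1(u_1),\dots,\mu_r(u_r))^\alpha,\qquad Z(u)=\sum_p\varphi(u-p),\qquad \psi=\varphi/Z .$$

We always assume that some rule fires at every point, that is, $Z>0$. The output of the system is

$$F_n(x)=\sum_p c_p\,\psi(nx-p).\tag{1}$$

The centroid defuzzifier has $\alpha=1$. Each rule enters (1) separately. This agrees with Ying's defuzzifier, for any OR, when rules that fire together have different outputs.

We keep all the $(2n+O(1))^r$ rules that fire in the cube, including those centered just outside it. Let

$$E_n(f)=\inf_{(c_p)}\ \max_{x\in[-1,1]^r}|F_n(x)-f(x)|.$$

Following Ying, consider the least $n^*$ such that $E_n(f)\le\varepsilon$ for all $n\ge n^*$. We write $N(f,\varepsilon)$ for the number of rules on that grid.

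A continuous T-norm is *Archimedean* if $T(v,v)<v$ for $0<v<1$. It then has an additive generator, a continuous strictly decreasing $g:[0,1]\to[0,\infty]$ with $g(1)=0$ (Klement *et al.*, 2000). Let $\omega=g(0)$. The T-norm is *strict* if $\omega=\infty$ and *nilpotent* otherwise. Put $G(s)=g^{-1}(s)^\alpha$ for $0\le s<\omega$, and $G=0$ on $[\omega,\infty]$. Then

$$\varphi(u)=G\big(a_1(u_1)+\dots+a_r(u_r)\big),\qquad a_i=g\circ\mu_i.\tag{2}$$

An *exponential polynomial* is a finite sum $\sum_jP_j(s)e^{\lambda_js}$ with polynomials $P_j$ and complex $\lambda_j$. We use two terms for continuous Archimedean T-norms.

- $T$ is **$\alpha$-exponential** if it is strict and $G$ is an exponential polynomial. The product, with $G(s)=e^{-\alpha s}$, is an example.
- $T$ is **regular** if $G$ is real analytic on $(0,\omega)$ and, when $\omega<\infty$, $G(\omega-t)\sim ct^\theta$ as $t\downarrow0$ for some $c,\theta>0$.

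We need two standard facts.

**(F1)** A continuous function on $\mathbb R$ or on $[t_0,\infty)$ whose translates $h(\cdot+t)$, $t\ge0$, span a finite-dimensional space is an exponential polynomial. Indeed, translation acts on that space as a continuous matrix semigroup (cf. Anselone and Korevaar, 1964).

**(F2)** If $\zeta$ has bounded variation, then $\zeta'=0$ almost everywhere on the preimage of any null set. If $K$ is Lipschitz, then $(K\circ\zeta)'=K'(\zeta)\zeta'$ almost everywhere, where $K'$ is set to zero where it does not exist (Serrin and Varberg, 1969).

## 3. Necessary and sufficient conditions for high-order approximation

The first-order error is determined by the continuous periodic vector field

$$M(u)=\sum_p(u-p)\,\psi(u-p).$$

**Lemma 3.1.** For every $f\in C^1([-1,1]^r)$,

$$\lim_{n\to\infty}nE_n(f)=C(f):=\tfrac12\max_{x,u,v}\ \nabla f(x)\cdot\big(M(u)-M(v)\big).$$

*Proof.* Extend $f$ to a $C^1$ function on $\mathbb R^r$. Let $m(x)$ be the midpoint of the range of $u\mapsto\nabla f(x)\cdot M(u)$. The outputs $c_p=f(p/n)+m(p/n)/n$ give, uniformly on the cube,

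$$F_n(x)-f(x)=\frac{m(x)-\nabla f(x)\cdot M(nx)}{n}+o(1/n).$$

Hence $\limsup nE_n(f)\le C(f)$.

For the lower bound we use the commutativity of semi-discrete convolution (de Boor, 1987). Fix $u,v$ and put

$$\ell(F)=\sum_q\psi(v-q)F(u+q)-\sum_q\psi(u-q)F(v+q).$$

This functional uses finitely many points and has norm at most 2. It vanishes on $\sum_pc_p\psi(\cdot-p)$, because both sums then equal $\sum_{p,q}c_{p+q}\psi(u-p)\psi(v-q)$. On an affine function with gradient $w$, its value is $w\cdot(M(u)-M(v))$.

Take lattice points $p_n$ with $p_n/n$ tending to an interior point $x$, and apply $\ell$ to $n(f-F_n)((p_n+\cdot)/n)$. This gives $\nabla f(x)\cdot(M(u)-M(v))\le2\liminf nE_n(f)$. ■

In particular, $E_n(x_1)=o(1/n)$ if and only if $M_1$ is a constant $b$, that is,

$$\sum_p(u_1-p_1-b)\,\varphi(u-p)=0\qquad\text{for all }u.\tag{3}$$

We prove sufficiency first, and then show when (3) is impossible.

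**Theorem 3.2.** Let $T$ be $\alpha$-exponential and $k\ge1$. There is an even shape which, used for all inputs, gives $E_n(f)=O(n^{-k})$ for every $r$ and every $f\in C^k([-1,1]^r)$.

*Proof.* Let $h_1,\dots,h_d$ be a real basis of the span of the translates of $G$. Since $G(s)\to0$, these exponential polynomials and their derivatives decay exponentially. Put $h_j(\infty)=0$. The function $G(s_1+\dots+s_r)$ is a linear combination of products $\prod_ih_{j_i}(s_i)$. We construct $a=g\circ\mu$ such that

$$\sum_{q\in\mathbb Z}(x-q)^mh_j(a(x-q))\ \text{ is constant in }x\qquad(0\le m<k,\ 1\le j\le d).\tag{4}$$

Let $A(v)=\tan^2(\pi v/2)$, and put $e_l(v)=v^mh_j'(A(v))$ for $l=(m,j)$. The $e_l$ are linearly independent on every interval. To see this, continue a relation $\sum c_{mj}e_{mj}=0$ analytically and replace $v$ by $v+2,v+4,\dots$. Periodicity of $A$ gives $\sum_jc_{mj}h_j'=0$ for each $m$. Then $\sum_jc_{mj}h_j$ is constant, hence zero, so all $c_{mj}=0$.

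Choose an even smooth $\chi\ge0$, not identically zero, supported in $\frac14\le|v|\le\frac34$. For $z\in\mathbb R^{kd}$ put

$$A_z=A+\chi\sum_lz_le_l,\qquad H_l(v,z)=v^mh_j(A_z(v))\quad(|v|<1),$$

and $H_l=0$ for $|v|\ge1$. The vector function $H$ is smooth. Define

$$\Phi(z)=\int H(v,z)\,dv,\qquad \Phi_c(x,z)=\frac1c\sum_qH\Big(\frac{x-q}{c},z\Big).$$

The derivative $D\Phi(0)$ is the Gram matrix $(\int\chi e_le_{l'})$, so it is invertible. By Poisson summation, $\Phi_c-\Phi$ and its first derivatives are $O(c^{-2})$ as $c\to\infty$, uniformly for all $x$ and bounded $z$.

For large $c$, the map $z\mapsto z-D\Phi(0)^{-1}(\Phi_c(x,z)-\Phi(0))$ is therefore a contraction of a fixed small ball about 0. Its unique fixed point $z(x)$ is smooth and 1-periodic, and satisfies

$$\Phi_c(x,z(x))=\Phi(0),\qquad |z(x)|+|z'(x)|=O(c^{-2}).$$

Reflection and uniqueness give $z_{mj}(-x)=(-1)^mz_{mj}(x)$.

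Put $a(u)=A_{z(u)}(u/c)$ for $|u|<c$, and $a(u)=\infty$ otherwise. Then $a$ is even and satisfies (4). It differs from $A(u/c)$ only for $c/4\le|u|\le3c/4$, where $a'(u)=A'(u/c)/c+O(c^{-2})$. For large $c$ it therefore increases on $[0,c)$ from 0 to $\infty$. Thus $\mu=g^{-1}\circ a$ is a shape, and $Z>0$.

By (2) and (4), $Z$ is constant, and so are the moments $\sum_p(u-p)^\gamma\psi(u-p)$ for $|\gamma|<k$. On polynomials of degree less than $k$, the map $P\mapsto\sum_pP(p)\psi(\cdot-p)$ is thus a differential operator with constant coefficients and constant term 1. Let $Q(D)$, of order less than $k$, be its inverse on these polynomials.

Extend $f$ to a $C^k$ function on $\mathbb R^r$ and take $c_p=(Q(D/n)f)(p/n)$. This scheme reproduces polynomials of degree less than $k$. Comparing $f$ with its Taylor polynomial at $x$ gives $F_n(x)-f(x)=O(n^{-k})$ uniformly. ■

**Theorem 3.3.** For $T=\min$ and $r\ge2$, identity (3) fails for all shapes and all $b$.

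*Proof.* Set $u_3=\dots=u_r=0$ and write $(x,y)=(u_1,u_2)$. Let $\{\mu_i^\alpha>t\}=(l_i(t),m_i(t))$. Continuity of $\mu_i$ makes $l_i$ strictly increasing and $m_i$ strictly decreasing. Each $\varphi(u-p)$ is a translate of

$$\int_0^\gamma 1_{(l_1(t),m_1(t))}(x)\,1_{(l_2(t),m_2(t))}(y)\,dt$$

for some $\gamma\in[0,1]$, with $\gamma=1$ when $p=0$. The distributional derivative $\partial_x\partial_y$ of this function is the measure

$$\int_0^\gamma\big(\delta_{(l_1,l_2)}+\delta_{(m_1,m_2)}-\delta_{(l_1,m_2)}-\delta_{(m_1,l_2)}\big)\,dt .$$

Call a set *increasing* if $(x-x')(y-y')\ge0$ for any two of its points, and *decreasing* if the reverse inequality holds. The two positive terms above are carried by compact increasing sets, and the two negative terms by compact decreasing sets. No term gives mass to a horizontal or vertical line.

An increasing set and a decreasing set intersect within one such line. Hence positive and negative terms cannot cancel in the sum over $p$, and $\partial_x\partial_yZ\ne0$.

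Let $\Gamma$ be the locally finite union of all these compact sets. Outside $\Gamma$, every $\varphi(u-p)$ has zero mixed derivative, so applying $\partial_x\partial_y$ to (3) gives $\partial_yZ=0$ there. An increasing or decreasing set meets all but countably many vertical lines in at most one point. The continuous function $Z$ is therefore constant on all but countably many vertical lines, and hence on all of them. This contradicts $\partial_x\partial_yZ\neq0$. ■

We turn to continuous Archimedean T-norms. Assume (3), and let $V$ be the span of the functions

$$K_x(\tau)=\sum_{j\in\mathbb Z}(x-j-b)\,G\big(\tau+a_1(x-j)\big),\qquad \tau\ge0,\ x\in\mathbb R.$$

Every $K\in V$ tends to zero at infinity. By (2) and (3), it satisfies

$$\sum_{q_2,\dots,q_r}K\Big(\sum_{i=2}^ra_i(y_i-q_i)\Big)=0\qquad\text{for all }y_2,\dots,y_r.\tag{5}$$

We shall deduce from (5) that $V$ is finite-dimensional on each half-line $[\sigma,\infty)$ with $\sigma>0$, and from this that $T$ is $\alpha$-exponential.

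For one input, with $a=a_i$, the *list* of a point $y$ consists of the numbers $a(y-q)<\omega$, $q\in\mathbb Z$, with multiplicity. The arguments of $K$ in (5) are formed by adding one member from each of $r-1$ lists. The identity remains true if a list is replaced by a formal difference of two lists.

For $0<s<\omega$, let $y(s)$ be the least positive solution of $a(y)=s$. It is strictly increasing in $s$. We call the member $a(y(s))=s$ of its list the *main* member. Two ranges of $s$ will be used.

*Core lists.* As $s\downarrow0$, $y(s)$ decreases to the right endpoint of $\{a=0\}$. Each of its other integer translates eventually stays in that set or at a positive distance from it. So there is $\delta\in(0,\omega/2)$ such that, for $0<s\le2\delta$, the list consists of $s$, a fixed number of zeros, and numbers at least $2\delta$.

For $0<s<\delta$, the *core list* is the list of $y(s)$ minus the list of $y(2\delta)$. The zeros cancel, so all members except the main one are at least $2\delta$. If $T$ is strict and $\delta$ is small, these members form a fixed finite family of monotone functions of $s$, each carrying a sign.

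*Edge lists.* Let $T$ be strict. As $s\to\infty$, $y(s)$ increases to the right endpoint of the support. Each of its other integer translates eventually stays outside the support or in a compact subset of its interior. So there are $B$ and $L>B+2$ such that, for $s\ge L$, the list consists of $s$ and a fixed finite family of monotone functions $\beta(s)\in[0,B]$. This is the *edge list*.

Each $\beta'$ is integrable on $[L,\infty)$. After increasing $L$, each $\beta$ is either identically zero or everywhere positive.

**Lemma 3.4.** Assume (3). If the restriction of $V$ to $[\sigma,\infty)$ is finite-dimensional for every $\sigma>0$, then $T$ is $\alpha$-exponential.

*Proof.* We first show that for strict $T$, the function $G$ is an exponential polynomial near infinity.

On $[1,\infty)$, expand $K_x$ in a basis $K_{x_1},\dots,K_{x_d}$. The coefficients are continuous in $x$. Take $x=y(s)$ for the first input. The number $b$ is an average of interior points of the support of $\mu_1$, so $y(s)-b$ is bounded away from zero for large $s$. Solving for the main term gives

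$$h(\tau+s)=\sum_jw_j(s)\,h(\tau+\beta_j(s))\qquad(\tau\ge0,\ s\ge L)\tag{6}$$

for every $h$ in $X=\operatorname{span}\{G(\cdot+t):t\ge1\}$. The sum is finite, the $w_j$ are bounded and measurable, and the $\beta_j$ are monotone, some of them constant. Enlarge $B$ and $L$ so that $0\le\beta_j\le B<L$ and $\sum_j\int_L^\infty|\beta_j'|<1$.

Put $t_0=B+L+1$, $I=[B,t_0+L]$ and $J=[t_0,t_0+L]$. With $s=L$, (6) is a difference equation, and its right side is nontrivial because $G>0$. Solving it repeatedly for the largest argument shows that $h|_I$ determines $h$ on $[B,\infty)$. Solving it repeatedly for the smallest argument with nonzero coefficient gives

$$\max_I|h|\le C\max_J|h|.\tag{7}$$

Now put $\tau=t-s$ in (6), and average over the set of $s\in[L,L+1]$ where all $|\beta_j'(s)|<1$. This set has positive measure, and each $s-\beta_j(s)$ has nonzero derivative on it. By (F2), the image measures are absolutely continuous. So there is $\rho\in L^1[0,L+1]$, independent of $h$, with

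$$h(t)=\int\rho(v)\,h(t-v)\,dv\qquad(t\ge t_0).$$

The functions $h\in X$ with $\max_I|h|\le1$ are therefore equicontinuous on $J$. By (7), they form a totally bounded subset of $C(I)$. Thus $X|_{[B,\infty)}$ is finite-dimensional, and by (F1), $G$ agrees near infinity with an exponential polynomial $P$.

For nilpotent $T$, put $P=0$. In both cases $D=G-P$ has bounded support in $[0,\infty)$. Suppose $D\ne0$, and let $t^*>0$ be the right endpoint of its support.

Define $D_x$ as $K_x$, with $D$ in place of $G$ and the sum taken over the list of $x$. The translates of $P$ span a finite-dimensional space. Hence $D$ and all the $D_x$ span a finite-dimensional space on $[t^*/2,\infty)$.

Let $0<s<\min(\delta,t^*/2)$ and $y(s)\ne b$. Subtract from $D_{y(s)}$ the multiple of $D$ contributed by the zeros in its list. The support of the result ends exactly at $t^*-s$. Functions whose supports have different right endpoints are linearly independent, which is a contradiction.

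So $G=P$. Since $G(0)=1$, $T$ is not nilpotent. ■

**Theorem 3.5.** Let $T$ be regular and $r\ge3$. If (3) holds for some shapes, then $T$ is $\alpha$-exponential.

*Proof.* (1) *The strict case.* Use edge lists in (5). It becomes

$$\sum_\xi K(\xi(s))=0,\qquad \xi(s)=\sum_{i=2}^r\xi_i(s_i),\tag{8}$$

where $\xi_i$ runs through the $i$th list. Write $\xi^0=\sum s_i$ for the sum of the main members. We first replace the lists by analytic ones, keeping (8) true for all $K\in V$.

The common zero set of any family of real analytic functions is a countable union of analytic submanifolds. This follows by induction on the dimension. In a connected chart, either all the functions vanish identically, or some $F$ does not. In the second case the zeros of $F$ are covered by the countably many hypersurfaces $\{\partial^\gamma F=0,\ \nabla\partial^\gamma F\ne0\}$, and we restrict the family to each of them.

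Regard the nonzero members of the $i$th list as a curve $\Gamma_i(s_i)$, not necessarily continuous, in an open orthant. The left side of (8) is an analytic function on the product of these orthants, evaluated on the product of the curves. Fix $i$. As $K$ and the other parameters vary, we get a family of analytic functions whose common zero set contains $\Gamma_i$.

Write this zero set as a countable union of submanifolds. For almost every $s_i^*$, the curve is differentiable at $s_i^*$, and $s_i^*$ is a nonisolated point of the preimage of one of the submanifolds. The velocity is then tangent to that submanifold. We can thus replace $\Gamma_i$ by an analytic arc in the zero set, parametrized by its main coordinate, with the same position and velocity at $s_i^*$.

Do this for $i=2,\dots,r$ in turn. Since the $\beta'$ are integrable, we can choose the points so that

- all nonmain members have $|\beta'(s_i^*)|<1$;
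- all the values $|\beta'(s_3^*)|$ for input 3 are smaller than every nonzero value $|\beta'(s_2^*)|$ for input 2.

Now every $\xi$ is analytic near $s^*$. Suppose $\xi$ is a term other than $\xi^0$ and $d\xi\wedge d\xi^0\equiv0$. Then all the $\xi_i'$ equal one constant $\kappa$. The first condition gives $\kappa\ne1$, so no $\xi_i$ is main. The second then gives $\kappa=0$, so $\xi$ is constant.

We finish with the classical rank argument for webs (Blaschke and Bol, 1938). Group the nonconstant $\xi$ by the relation $d\xi\wedge d\tilde\xi\equiv0$, and choose representatives $\xi^0,\dots,\xi^m$. The term $\xi^0$ is alone in its class. Choose a point near $s^*$ at which the $d\xi^j$ are nonzero and pairwise nonproportional. Near that point, (8) reads

$$\sum_{j=0}^mf_j(\xi^j)=\text{constant},$$

where the $f_j$ are analytic and depend linearly on $K$, and $f_0=K$.

Suppose the derivatives of orders $1,\dots,m$ of all the $f_j$ vanish at the point. If $l>m$ were the least order of a nonvanishing derivative, the Taylor terms of degree $l$ would give $\sum_jf_j^{(l)}(d\xi^j)^l=0$. But these $l$th powers are linearly independent, as one sees by restricting to a generic plane and using a Vandermonde determinant.

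So $K$ is locally constant. It is analytic on $(0,\infty)$ and tends to zero, hence $K=0$. Therefore $\dim V\le m(m+1)$, and Lemma 3.4 applies.

(2) *The nilpotent case.* We derive a contradiction. For $s\in(0,\omega)^r$, put

$$\beta_{ij}(s_i)=a_i(y_i(s_i)-j),\qquad S_p(s)=\sum_i\beta_{ip_i}(s_i).$$

Each $\beta_{ij}$ has bounded variation, and (3) gives the finite sum

$$\sum_p\big(y_1(s_1)-p_1-b\big)\,G(S_p(s))=0.\tag{9}$$

Let $\Pi=\{s:\sum s_i=\omega\}$. Almost every $s^*\in\Pi$ has the following properties.

- Each $y_i$ is continuous at $s_i^*$, and each $\beta_{ij}$ is differentiable there.
- Each $\beta_{ij}$ is positive at $s_i^*$ or vanishes near it, since its zero set is an interval.
- For every $p$ in $P=\{p:S_p(s^*)=\omega\}$, the gradient of $S_p$ at $s^*$ has the form $\kappa_p(1,\dots,1)$.

The last property holds because the derivative of $S_p|_\Pi$ vanishes at density points of a level set. Note that $0\in P$ and $\kappa_0=1$.

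Put $s=s^*+h(t_1,t_2,0,\dots,0)$ in (9), divide by $h^\theta$, and let $h\downarrow0$. For $p\notin P$, either $G(S_p)$ is constant near $s^*$ or $G$ is analytic at $S_p(s^*)$. In the second case, replace $G$ by its Taylor polynomial of a fixed degree greater than $\theta$, with error $o(h^\theta)$. The terms with $p\notin P$ then form a sum of a bounded number of products of a function of $t_1$ and a function of $t_2$. That is, they form a kernel of bounded rank.

The terms with $p\in P$ converge pointwise to $cH(t_1+t_2)$, where

$$H(\tau)=\sum_{p\in P}\big(y_1(s_1^*)-p_1-b\big)(-\kappa_p\tau)_+^\theta .$$

A bound on the rank is preserved by pointwise limits, since it is expressed by vanishing determinants. By (F1), $H$ is analytic on $\mathbb R$. It is also positively homogeneous of degree $\theta$, so it is zero unless $\theta$ is an integer, and then it is a multiple of $\tau^\theta$. In all cases $H(-1)=\epsilon H(1)$, where $\epsilon=1$ if $\theta$ is an even integer and $\epsilon=-1$ otherwise. Thus

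$$\sum_{p\in P}w_p\big(y_1(s_1^*)-p_1-b\big)=0,\qquad w_p=(\kappa_p)_+^\theta-\epsilon(-\kappa_p)_+^\theta .\tag{10}$$

Some set $P$ occurs on a subset of $\Pi$ of positive measure. Since $r\ge3$, Fubini's theorem gives two points of this subset with the same $s_2^*$ and different $s_1^*$. The numbers $\kappa_p=\beta_{2p_2}'(s_2^*)$ agree at the two points, while $y_1(s_1^*)$ differs. Subtracting the two instances of (10) gives $\sum w_p=0$.

Since $w_0=1$, this forces $\epsilon=1$, so $w_p$ has the sign of $\kappa_p$. Equation (10) now reads $\sum w_p(y_1(s_1^*)-p_1)=0$. But also $\kappa_p=\beta_{1p_1}'(s_1^*)$, and $a_1$ is nonincreasing to the left of zero and nondecreasing to the right. So every term of this sum is nonnegative, and the term $p=0$ is positive. This is a contradiction. ■

For large $r$ the regularity of $T$ can be dropped. Compactness then takes the place of Taylor expansion.

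**Theorem 3.6.** Let $T$ be any continuous Archimedean T-norm and $\mu$ any even shape. There is $r_0=r_0(T,\mu)$ with the following property. If (3) holds for some $r\ge r_0$ with all $\mu_i=\mu$, then $T$ is $\alpha$-exponential.

*Proof.* We verify the hypothesis of Lemma 3.4. Put $m=r-1$, and renumber the list parameters in (5) as $s_1,\dots,s_m$.

If $T$ is nilpotent, take $m\delta>\omega$. Suppose $K\in V$ is nonzero, and let $t^*\le\omega$ be the right endpoint of its support. Choose $\tau>\max(0,t^*-\delta)$ with $K(\tau)\ne0$, and use core lists with all $s_i=\tau/m$. Every argument other than the main one exceeds $t^*$, so (5) gives $K(\tau)=0$. Hence $V=0$.

From now on $T$ is strict.

(1) *$G$ is Lipschitz on every $[\sigma,\infty)$, $\sigma>0$.* Symmetry gives $b=0$. If $0<x<x'$ and $[x,x']$ contains no integer, then (3) gives

$$\sum_p(x-p_1)\big[\varphi((x,y)-p)-\varphi((x',y)-p)\big]=(x'-x)Z(x',y)$$

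for every $y\in\mathbb R^{r-1}$. Each term on the left is nonnegative. Keeping only $p=0$ and varying $y$, we get

$$G(a(x)+t)-G(a(x')+t)\le\frac{x'-x}{x}\max Z\qquad(t\ge0).$$

Choose such an interval $[x_0,x_1]$ with $a(x_0)<a(x_1)\le\sigma$, and divide it into many equal parts. On at least one part, the difference quotient of $a$ is at least its value on $[x_0,x_1]$. Hence there are a constant $C$ and arbitrarily small $h>0$ such that $G(\tau)-G(\tau+h)\le Ch$ for all $\tau\ge\sigma$. Summation and continuity prove the claim. Every $K\in V$ is therefore Lipschitz on $[\sigma,\infty)$ too.

(2) *Choice of lists.* Call $s^*$ a *Lebesgue point* of a list if, for every member $\beta$, the variation of $\beta(s)-\beta'(s^*)s$ on $[s^*-h,s^*+h]$ is $o(h)$. Almost every point has this property.

Fix a Lebesgue point $z>L$ of the edge list at which all nonmain members have $|\beta'(z)|<1$. Let $\eta\in(0,1)$ be smaller than every nonzero $|\beta'(z)|$. Call a Lebesgue point $s>L$ *good* if all nonmain members have $|\beta'(s)|<\eta$.

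The points of $(L,\infty)$ that are not good have finite total measure. So there is $R_0\ge1$ such that every $t\ge R_0$ is a sum of two good points, and $(t-1,t)$ contains a good point. We require

$$m\ge4,\qquad (m-2)\delta>z+R_0 .$$

This defines $r_0$. Choose $R\ge z+R_0$ so that every $t\ge R-z$ is a sum of $m-1$ good points.

For each $\tau>0$, choose lists and Lebesgue points $s_i^*$ with $\sum s_i^*=\tau$ as follows.

- (a) If $\tau\ge R$, use only edge lists, with $s_1^*=z$ and the other points good.
- (b) If $z+R_0\le\tau<R$, use edge lists at $s_1^*=z$ and at a good $s_2^*\in(\tau-z-1,\tau-z)$, and core lists for the rest.
- (c) If $\tau<z+R_0$, use only core lists.

Near $s^*$, identity (5) becomes

$$K\Big(\sum_is_i\Big)=\sum_\xi\pm K(\xi(s)),\qquad \xi(s)=\sum_i\xi_i(s_i),\tag{11}$$

where each $\xi$ contains at least one nonmain member.

Call $\xi$ *parallel* if $\nabla\xi(s^*)=\kappa_\xi(1,\dots,1)$ with $\kappa_\xi\ne0$. In cases (a) and (b), comparing the first two coordinates shows that $\kappa_\xi=1$. So all edge members of a parallel term are main. Consequently there are no parallel terms in case (a), and in the other two cases

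$$\xi(s^*)\ge\tau+\delta\qquad\text{for every parallel }\xi.\tag{12}$$

(3) *A norm on $V$.* It suffices to treat small $\sigma$. Take $\sigma<\delta$, and smaller than all positive members of the edge list near $z$. Then each term on the right of (11) is either independent of $s_1$ or has argument greater than $\sigma$.

In case (a), all arguments on the right satisfy $\xi(s^*)\le\tau-2$. Varying $s_1$ alone gives

$$|K'(\tau)|\le C\operatorname{Lip}(K;[\sigma,\tau-1])\qquad\text{for almost every }\tau\ge R.$$

Thus $\|K\|=\operatorname{Lip}(K;[\sigma,R])$ controls the Lipschitz constant of $K$ on every compact subinterval of $[\sigma,\infty)$. Since $K$ tends to zero, this is a norm on $V|_{[\sigma,\infty)}$.

Suppose this space is infinite-dimensional. It then contains a sequence of unit vectors at mutual distances at least $\frac12$. By the Arzelà–Ascoli theorem, differences along a subsequence give $K_n\in V$ with

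$$\tfrac12\le\|K_n\|\le2,\qquad \operatorname{osc}(K_n;I)\to0\quad\text{for every compact interval }I\subset[\sigma,\infty).\tag{13}$$

(4) *The contradiction.* For $\tau\ge\sigma$, put

$$\Lambda(\tau)=\lim_{h\downarrow0}\ \limsup_{n\to\infty}\ \operatorname{Lip}\big(K_n;[\tau-h,\tau+h]\cap[\sigma,\infty)\big).$$

We claim that

$$\Lambda(\tau)\le\sum_{\xi\text{ parallel}}|\kappa_\xi|\,\Lambda(\xi(s^*)).\tag{14}$$

Choose $w\in\mathbb R^m$ with nonzero coordinates and $\sum w_i=0$, such that $\nabla\xi(s^*)\cdot w\ne0$ whenever $\nabla\xi(s^*)$ is not a multiple of $(1,\dots,1)$. Let $h$ be small, $|v|\le h$ and $\tau+v>\sigma$. Put

$$s(t)=s^*+(v,0,\dots,0)+tw,\qquad 0\le t\le h.$$

Differentiate (11) in $s_1$ and average over $t$. By (F2), Fubini's theorem and the Lebesgue property, for almost every $v$,

$$K_n'(\tau+v)=\sum_\xi\pm\,\xi_1'(s_1^*)\,\frac1h\int_0^hK_n'\big(\xi(s(t))\big)\,dt+o(1).\tag{15}$$

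Only terms with $\xi_1'(s_1^*)\ne0$ are retained. Here and below, the error terms refer to $h\to0$ and are uniform in $n$ and $v$.

For a retained term that is not parallel, put $\zeta(t)=\xi(s(t))$ and $\lambda=\nabla\xi(s^*)\cdot w\ne0$. The variation of $\zeta(t)-\lambda t$ on $[0,h]$ is $o(h)$. So the singular part of $\zeta$, including its jumps, has variation $o(h)$, and the same holds for $K_n\circ\zeta$. By (F2),

$$\lambda\int_0^hK_n'(\zeta(t))\,dt=K_n(\zeta(h))-K_n(\zeta(0))+o(h).$$

This term therefore contributes at most $Ch^{-1}\operatorname{osc}(K_n;I)+o(1)$ to (15), for a fixed interval $I$.

A parallel term contributes at most $|\kappa_\xi|$ times the Lipschitz constant of $K_n$ on an $O(h)$-neighborhood of $\xi(s^*)$. Take the essential supremum over $v$, let $n\to\infty$, and then let $h\to0$. By (13), this proves (14).

For $\tau\ge R$ the sum in (14) is empty, so $\Lambda(\tau)=0$. By (12), descending in steps of $\delta$ gives $\Lambda=0$ on $[\sigma,\infty)$. Compactness of $[\sigma,R]$ then gives $\|K_n\|\to0$, contrary to (13). ■

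Combining these results gives the main theorem.

**Theorem 3.7** (*necessary and sufficient conditions*). Consider the systems (1), with $\alpha>0$.

(i) If $T$ is $\alpha$-exponential, then for every $k\ge1$ there is an even shape with $N(f,\varepsilon)=O(\varepsilon^{-r/k})$ for all $r$ and all $f\in C^k$.

(ii) Suppose that one of the following holds:

- (a) $T=\min$ and $r\ge2$;
- (b) $T$ is regular and not $\alpha$-exponential, and $r\ge3$;
- (c) $T$ is continuous Archimedean and not $\alpha$-exponential, all inputs use one even shape $\mu$, and $r\ge r_0(T,\mu)$.

Then $C(f)>0$, and

$$E_n(f)\sim\frac{C(f)}n,\qquad N(f,\varepsilon)\sim\Big(\frac{2C(f)}{\varepsilon}\Big)^r,$$

for each coordinate function $f=x_i$ and for every $f\in C^1$ whose gradients span $\mathbb R^r$. If the shapes are even, this holds for every nonconstant $f\in C^1$.

(iii) For regular $T$ and any $r\ge3$, shapes with $E_n(x_1)=o(1/n)$ exist if and only if $T$ is $\alpha$-exponential. For an arbitrary continuous Archimedean $T$, the same condition is necessary and sufficient for one even shape to give $E_n(x_1)=o(1/n)$ for infinitely many $r$.

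*Proof.* Part (i) is Theorem 3.2.

For (ii), apply Theorems 3.3, 3.5 and 3.6 with the inputs relabeled. They show that no component $M_i$ is constant, so $C(x_i)>0$. If $C(f)=0$, then $w\cdot M$ is constant for every gradient $w=\nabla f(x)$, so these gradients cannot span $\mathbb R^r$.

For even shapes, the reflection $u_i\mapsto-u_i$ changes the sign of $M_i$ and preserves the other components. Constancy of $w\cdot M$ then forces $w_iM_i=0$ for every $i$, so $w=0$. Lemma 3.1 gives the asymptotic formulas.

Part (iii) follows from Theorem 3.2 and (ii). ■

**Proposition 3.8.** Let $r\ge3$ and $\alpha>0$. Among the continuous T-norms in the seven families below, including their limiting cases, only the product admits shapes with $E_n(x_1)=o(1/n)$.

| Family | $g^{-1}(s)$ | Parameter |
|---|---|---|
| Schweizer–Sklar | $(1-\lambda s)^{1/\lambda}$ | $\lambda\ne0$ |
| Yager | $1-s^{1/\lambda}$ | $\lambda>0$ |
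| Sugeno–Weber | $((1+\lambda)^{1-s}-1)/\lambda$ | $\lambda>-1,\ \lambda\ne0$ |
| Dombi | $1/(1+s^{1/\lambda})$ | $\lambda>0$ |
| Aczél–Alsina | $\exp(-s^{1/\lambda})$ | $\lambda>0,\ \lambda\ne1$ |
| Hamacher | $\lambda/(e^s+\lambda-1)$ | $\lambda>0,\ \lambda\ne1$ |
| Frank | $\log_\lambda(1+(\lambda-1)e^{-s})$ | $\lambda>0,\ \lambda\ne1$ |

*Proof.* The table contains all continuous members except the minimum and the product (Klement *et al.*, 2000). In particular, the Łukasiewicz T-norm and the Hamacher product are the cases $\lambda=1$ and $\lambda=-1$ of the first row. All entries are regular, and the nilpotent ones are not $\alpha$-exponential by definition.

A positive exponential polynomial that tends to zero satisfies $-\infty<\limsup_{s\to\infty}s^{-1}\log G(s)<0$. This excludes the strict Schweizer–Sklar, Dombi and Aczél–Alsina entries. In the last two rows, $G$ can be continued analytically along a path on which it becomes unbounded as $s$ approaches a solution of $e^s=1-\lambda$. So $G$ is not entire. Theorem 3.7 now applies. ■

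## 4. Examples

**Example 1.** Take $r=2$, $T=\min$, $\alpha=1$ and triangular shapes $\mu(u)=(1-|u|)_+$. For $0\le x\le y\le\frac12$, the four firing strengths are $1-y,\ x,\ y,\ x$. Hence

$$M(x,y)=-\frac{x}{1+2x}\,(1-2x,\ 1-2y).$$

Both components attain their largest modulus, $(3-2\sqrt2)/2$, at $x=y=(\sqrt2-1)/2$. Symmetry and Lemma 3.1 give

$$C(f)=\frac{3-2\sqrt2}{2}\,\max_x\big(|\partial_1f|+|\partial_2f|\big).$$

Ying's second example is $f=0.52+0.1x_1+0.38x_2-0.06x_1x_2$, for which the maximum is $0.6$. His formula prescribes about $1.44\,\varepsilon^{-2}$ rules. With optimal outputs, $\varepsilon^2N(f,\varepsilon)$ tends to $0.36(3-2\sqrt2)^2\approx0.0106$.

By Theorem 3.7, other shapes, overlaps and values of $\alpha$ can change this constant but not the exponent. With the product and the triangular shapes, nine rules represent this bilinear function exactly.

**Example 2.** Take $\alpha=1$ and $G(s)=\frac12(e^{-s}+e^{-2s})$. With $q(v)=(\sqrt{1+8v}-1)/2$, the corresponding T-norm is

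$$T(v,w)=\tfrac12\big(q(v)q(w)+q(v)^2q(w)^2\big).$$

It is not the product, because $G$ is not a single exponential. Yet by Theorem 3.2 it attains every order with any number of inputs. The same holds for $G(s)=(1+s)e^{-s}$, and for every exponential polynomial that decreases strictly from 1 to 0 on $[0,\infty)$.

## 5. Conclusions

Whether a general fuzzy system is a function approximator does not depend on its AND, but the number of rules it needs does. Under the hypotheses of Theorem 3.7 there are only two possibilities. Either suitable input fuzzy sets give every order of accuracy, or the order is one and Ying's exponent $r$ is exact. For systems of the form (1) with at least three inputs, this singles out the product among the standard continuous T-norms.

The lower bounds concern shapes that stay fixed as the grid is refined, and their constants depend on the shapes. They do not cover shapes retuned for each accuracy, rules merged by an OR, or different T-norms in different rules. We have also not classified Archimedean T-norms for two inputs, irregular ones for few inputs, or ordinal sums of T-norms.
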